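# CONVERGENCE RATES FOR CHVÁTAL-GOMORY CUTS ON SPARSE PACKING PROBLEMS IN THE 0/1 CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of Chvátal-Gomory cuts reduce the integrality gap of a packing problem to $1+\epsilon$. Consider the problems laid out on a graph $H$ of bounded degree, with a sufficiently large constant number of variables per vertex. We show that the worst-case number of rounds is the size of the pieces into which $H$ can be broken by a random set containing each vertex with probability at most $\epsilon$. This holds up to a constant rescaling of $\epsilon$ and factors polynomial in $1/\epsilon$. For weighted stable sets in planar graphs of maximum degree $\Delta\ge3$, with $\Delta$ fixed, the worst gap after $t$ rounds is $1+\Theta(1/\log t)$. Finally, on every proper minor-closed class, with no degree bound, a number of rounds independent of the dimension suffices.

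## 1. Introduction

For a rational polytope $P\subseteq[0,1]^n$, the *Chvátal-Gomory closure* $P'$ is the set of points satisfying $ax\le\lfloor b\rfloor$ whenever $a\in\mathbb Z^n$ and $ax\le b$ is valid for $P$. We write $P^{(t)}$ for the $t$-th iterate and $P_I$ for the integral hull. The *rank* is the least $t$ with $P^{(t)}=P_I$. Bockmayr, Eisenbrand, Hartmann and Schulz [5] showed that it is polynomial in $n$, and Eisenbrand and Schulz [13] obtained $O(n^2\log n)$. Linear lower bounds were given in [7, 13, 18] and a quadratic one by Rothvoß and Sanità [20]. Del Pia [8] recently proved the matching upper bound $O(n^2)$.

The rank records when the procedure ends. We ask how quickly it gets close. A *packing polytope* is a set $P=\{x\in[0,1]^n: Ax\le b\}$, with rational data and $A\ge0$, that contains the unit vectors. Such a polytope is *monotone*: $0\le y\le x\in P$ implies $y\in P$. Its integrality gap after $t$ rounds is

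$$\operatorname{gap}_t(P):=\max_{c\ge0,\ c\neq0}\frac{\max\{cx:x\in P^{(t)}\}}{\max\{cx:x\in P_I\}}=\min\{g:P^{(t)}\subseteq gP_I\}.$$

The basic example is $FRAC(G)$, defined by $x_v+x_{v'}\le1$ for the edges $vv'$ of a graph $G$. Its integral hull is the stable set polytope $STAB(G)$.

Building on Chvátal, Cook and Hartmann [7], Pokutta and Stauffer [18] related gaps to rounds through a geometric progression.

**Lemma 1.1.** [18, proof of Lemma 2.1] *Let $P$ be a packing polytope, $x\in P$ and $\beta>0$. Suppose that every inequality $az\le b$ with $a\in\mathbb Z_+^n$ that is valid for $P_I$ and violated by $x$ has $b\ge\beta$. Then $(\frac{\beta}{\beta+1})^t x\in P^{(t)}$ for all $t$.*

They deduced that the rank is at least logarithmic in the initial gap. Singh and Talwar [22] studied the effect of the procedure on the gaps of several specific problems, and Benchetrit, Fiorini, Huynh and Weltge [2] proved an approximation guarantee for sets of bounded notch. Approximations of the closures of packing problems appear in [12, 16].

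For lift-and-project methods there are general positive results. A constant level of the Sherali-Adams hierarchy is exact on graphs of bounded treewidth. By Baker's layering [1], level $O(1/\epsilon)$ therefore has gap $1+\epsilon$ on planar graphs [3, 15]; see [19] for more general classes. These proofs use the joint distribution of several variables, which the Chvátal-Gomory procedure does not record.

We show that the convergence of the procedure is governed by a separation parameter. A packing polytope is *laid out on a graph $H$ with load $q$* if its variables can be assigned to vertices of $H$, at most $q$ to each, so that any two variables in a common row go to equal or adjacent vertices. For instance, $FRAC(G)$ is laid out on $G$ with load 1. Define two quantities.

- $T(H,q,\epsilon)$ is the least $t$ such that $\operatorname{gap}_t(P)\le1+\epsilon$ for all $P$ laid out on $H$ with load $q$.
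- $k(H,\epsilon)$ is the least $k$ for which there is a random set $X\subseteq V(H)$ such that $\Pr[v\in X]\le\epsilon$ for all $v$ and every component of $H-X$ has at most $k$ vertices. This is a fractional fragility rate in the sense of Dvořák [10].

Our main result, Theorem 4.1, states that if $H$ has bounded degree and $q$ is a sufficiently large constant, then for $\epsilon\le1/3$,

$$T(H,q,3\epsilon)=O\big(k(H,\epsilon)\log(1/\epsilon)\big)\qquad\text{and}\qquad T(H,q,\kappa\epsilon)\ge\lfloor\kappa\epsilon\,k(H,\epsilon)\rfloor .$$

Here $\kappa>0$ depends only on the degree bound. This characterizes the bounded-degree classes on which the procedure is an approximation scheme. It also shows that weighted stable set on planar graphs of bounded degree needs $2^{\Theta(1/\epsilon)}$ rounds in the worst case. The lower bound holds even for graphs of maximum degree 3 and bounded treewidth.

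Section 2 shows that the procedure quickly approximates the integral hull on every small set of variables. Section 3 constructs points that are feasible on all small sets but far from the integral hull. We combine the two in Section 4. Section 5 treats minor-closed classes of unbounded degree. Throughout, $\log$ has base 2.

## 2. A local technique for bounding integrality gaps

We first include the short argument of [18].

*Proof of Lemma 1.1.* Put $\lambda=\beta/(\beta+1)$ and assume $\lambda^tx\in P^{(t)}$. Suppose that $\lambda^{t+1}x$ violates a cut $az\le b$ of $P^{(t)}$, where $b$ is the rounded right-hand side. Let $a^+$ be the positive part of $a$. By monotonicity, $a^+z\le b$ is valid for $P_I$. It is violated by $x$, so $b\ge\beta$. Hence $a(\lambda^tx)>b/\lambda\ge b+1$, which contradicts the definition of a cut. □

For upper bounds we use the face argument and the scaling idea of Eisenbrand and Schulz [13], applied to all faces at once. Recall that $R'=R\cap P'$ for every face $R$ of a rational polytope $P$ [21, Chapter 23]. For $U\subseteq[n]$, let $x_U$ be $x$ with all coordinates outside $U$ set to zero.

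**Lemma 2.1.** *Let $P$ be a packing polytope and $|U|=s$. Let $\emptyset=\mathcal I_0\subseteq\dots\subseteq\mathcal I_N$ be sets of integral inequalities in the variables of $U$, all valid for $P_I$. Suppose that for each $ax\le b$ in $\mathcal I_j$, the inequality $ax\le b+1$ follows from $\mathcal I_{j-1}$ and $0\le x\le1$. Then $\mathcal I_N$ is valid for $P^{(2s+2N)}$.*

*Proof.* Let $F$ be a face of the cube obtained by fixing all but $d$ of the coordinates in $U$. We show by induction on $d+j$ that $\mathcal I_j$ is valid for $P^{(2d+2j)}\cap F$. This is trivial for $j=0$. For $d=0$ it holds because $x_U$ is an integral point of $P$ whenever $x\in P\cap F$.

Otherwise, let $ax\le b$ belong to $\mathcal I_j$ and put $R=P^{(2d+2j-2)}\cap F$. By induction, $ax\le b+1$ holds on $R$. Also by induction, $ax\le b$ holds at each point of $R$ where one of the $d$ free coordinates is integral.

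Thus a free coordinate $x_i$ lies strictly between 0 and 1 on the face $R_0=\{x\in R:ax=b+1\}$. Both $x_i\le0$ and $x_i\ge1$ are cuts of $R_0$, so $R'\cap R_0=R_0'=\emptyset$. Hence $ax<b+1$ on $R'$, and $ax\le b$ on $R''=P^{(2d+2j)}\cap F$. □

**Lemma 2.2.** *Let $P$ be a packing polytope, $0<\epsilon\le1$ and $t\ge\lfloor2s(6+\log(1/\epsilon))\rfloor$. If $x\in P^{(t)}$ and $|U|\le s$, then $x_U\in(1+\epsilon)P_I$.*

*Proof.* We may assume $|U|=s\ge1$. Let $c\ge0$ be supported on $U$, with $cz\le1$ valid for $P_I$. By monotonicity it suffices to prove $cx\le1+\epsilon$. All entries of $c$ are at most 1, since $P$ contains the unit vectors.

We build a sequence for Lemma 2.1. For $B\subseteq U$ let $\alpha(B)=\max\{z(B):z\in P_I\}$, where $z(B)=\sum_{i\in B}z_i$. In step $j=1,\dots,s$, add the inequalities $z(B)\le\max\{\alpha(B),|B|-j\}$ for all $B\subseteq U$. After these steps we have all inequalities $z(B)\le\alpha(B)$.

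Next let $a^i=\lfloor2^ic\rfloor$ and $b_i=\max\{a^iz:z\in P_I\}$. Since $a^0$ is a 0/1 vector, we already have $a^0z\le b_0$. For $i\ge1$, the difference $a^i-2a^{i-1}$ is the characteristic vector of a set $B_i$ on which $c\ge2^{-i}$. Therefore $\alpha(B_i)\le\min\{s,2^i\}$, and $a^{i-1}z\le b_{i-1}$ gives

$$a^iz\le2b_{i-1}+\alpha(B_i)\le b_i+\min\{s,2^i\}.$$

Lowering the right-hand side one unit at a time, we reach $a^iz\le b_i$ in $\min\{s,2^i\}$ further steps.

Stop at $r=\lceil\log(s/\epsilon)\rceil$. The total number of steps is at most $s+2s+s(2+\log(1/\epsilon))$. Lemma 2.1 gives $a^rx\le b_r\le2^r$, and so $cx\le2^{-r}(a^rx+s)\le1+\epsilon$. □

Taking $U=[n]$ shows that constant gaps disappear after linearly many rounds.

**Corollary 2.3.** *For $0<\epsilon\le1$, every packing polytope in $[0,1]^n$ has gap at most $1+\epsilon$ after $\lfloor 2n(6+\log(1/\epsilon))\rfloor$ rounds.*

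## 3. Constructing slowly converging relaxations

Fix $\Delta\ge2$ and $0<\epsilon\le1/3$, and let $M$ be the least power of two with $M\ge4\Delta$. All constants in this section depend only on $\Delta$.

We first find a linear system on $H$ that is infeasible, although each small subsystem has a small solution. We then encode its unknowns as correlations between pairs of bits. The coordinates of a stable set polytope will determine the left-hand side of each equation, but not the individual unknowns.

The first step is a finite, weighted version of the flows by which Block and Weinberger [4] characterize non-amenability. The greedy extraction in its proof is a standard argument; see [6].

**Lemma 3.1.** *Let $H$ have maximum degree at most $\Delta$, and let $k=k(H,\epsilon)\ge3$. There are a nonempty induced subgraph $H_0$ without isolated vertices, weights $w_v>0$, and integers $m_{ve}$ for $v\in e\in E(H_0)$ with $1\le|m_{ve}|\le M$, such that:*

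1. *$w_vm_{ve}+w_{v'}m_{v'e}=0$ for every edge $e=vv'$ of $H_0$.*
2. *For every $U\subseteq V(H_0)$ with $|U|<k$ there is $y\in\mathbb R^{E(H_0)}$ with $\|y\|_\infty\le4/\epsilon$ and $\sum_{e\ni v}m_{ve}y_e=1$ for all $v\in U$.*

*Proof.* Write $V=V(H)$. Call $X\subseteq V$ *admissible* if all components of $H-X$ have fewer than $k$ vertices. By the minimality of $k$ and the minimax theorem, there are weights $p_v\ge0$ with $p(X)>\epsilon\,p(V)$ for every admissible $X$. After a small perturbation, all $p_v$ are positive.

Let $w_v$ be $\max_z p_z(2\Delta)^{-\operatorname{dist}(v,z)}$, rounded up to a power of two. Then $w\ge p$, and the weights of adjacent vertices differ by a factor of at most $M$. At most $\Delta^d$ vertices have distance $d$ from a given vertex, so $w(V)\le4p(V)$. Consequently $w(X)>\frac\epsilon4w(V)$ for every admissible $X$.

Start with $H$ and $X=\emptyset$. Write $\partial S$ for the set of vertices outside $S$ with a neighbor in $S$, in the current graph. While there is a nonempty $S$ with $|S|<k$ and $w(\partial S)<\frac\epsilon4w(S)$, add $\partial S$ to $X$ and delete $S\cup\partial S$. If all vertices were deleted, $X$ would be admissible with $w(X)<\frac\epsilon4w(V)$. So the process ends with a nonempty graph $H_0$ in which

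$$w(\partial S)\ge\tfrac\epsilon4\,w(S)\qquad\text{whenever }|S|<k.\tag{1}$$

In particular, $H_0$ has no isolated vertex.

Orient its edges arbitrarily, and put $w_e=\min\{w_v,w_{v'}\}$ for $e=vv'$. Let $m_{ve}=\pm Mw_e/w_v$, with the positive sign at the head of $e$. These are integers in the required range, and they satisfy the first assertion.

For the second, give each edge capacity $4Mw_e/\epsilon$ in either direction. Each $v\in U$ demands $w_v$ units of flow, and the vertices outside $U$ have unlimited supply. Since $Mw_e$ is at least the weight of either end of $e$, inequality (1) shows that the cut around any $S\subseteq U$ has capacity at least $w(S)$. By the max-flow min-cut theorem, there is a flow $f$ meeting all demands. Take $y_e=f_e/(Mw_e)$. □

The next lemma hides the unknowns. Let $1\le d\le\Delta$, and let $m_1,\dots,m_d$ be integers with $1\le|m_i|\le M$. For uniformly distributed $\sigma\in\{\pm1\}^d$ and $\tau\in\{\pm1\}^{M+1}$, put

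$$L=\sum_i m_i\sigma_i,\qquad Z=L+\sum_j\tau_j .$$

Let $\mathcal B$ consist of the indicator functions of the events $Z=z$ and $\tau_j=1$. Let $W$ be their linear span. It contains the constants and $L$.

**Lemma 3.2.** *There is a constant $K$ such that for every $y\in\mathbb R^d$ some function $\varphi(\sigma,\tau)$ satisfies $\|\varphi\|_\infty\le K\|y\|_\infty$ and*

$$\mathbb E[\varphi\sigma_i]=y_i\quad(i\in[d]),\qquad \mathbb E[\varphi g]=\Big(\sum_i m_iy_i\Big)\frac{\mathbb E[gL]}{\mathbb E[L^2]}\quad(g\in W).$$

*In particular, $\mathbb E[\varphi]=0$.*

*Proof.* Let $\Lambda$ be the span of $\sigma_1,\dots,\sigma_d$. We claim that $\Lambda\cap W$ is spanned by $L$.

Suppose that $f\in\Lambda$ equals $h(Z)+\sum_j\theta_j\tau_j$. Flipping $\tau_1$ does not change $f$, so $h(z+1)-h(z-1)=-2\theta_1$ for every value $z$ of $Z-\tau_1$. Consecutive values of $L$ differ by at most $2M$, so the values of $Z-\tau_1$ form an arithmetic progression with difference 2. Hence $h(Z)=-\theta_1Z+\text{const}$. Comparing the coefficients of the $\sigma_i$ gives $f=-\theta_1L$, proving the claim.

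The two displayed conditions prescribe linear functionals on $\Lambda$ and on $W$. They agree on $L$, so they define a functional on $\Lambda+W$. It is represented by a unique $\varphi\in\Lambda+W$, which depends linearly on $y$. There are only finitely many choices of $d$ and $m$, which gives $K$. □

We now encode Boolean circuits by stable sets, in the manner of the usual hardness reductions. Some edges and triangles of a graph will be *marked*. A stable set is *exact* if it meets every marked edge and triangle.

The ends of a marked edge take opposite values in an exact stable set. Thus a tree of marked edges, with maximum degree 3, distributes a bit and its negation.

An *OR gate* consists of two marked triangles $\{p,r,s\}$ and $\{p',r',s'\}$, marked edges $sz$ and $s'z$, and an unmarked edge $rr'$. In an exact stable set, $s=s'=1-z$. If $p=p'=0$, the edge $rr'$ forces $s=s'=1$. Otherwise $s=s'=0$. Hence each pair of values of $p,p'$ has a unique exact extension, and in it $z=p\vee p'$. The gate is outerplanar and has maximum degree 3, and $p,p',z$ have degree 2.

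Every circuit therefore yields a graph of maximum degree 3 whose exact stable sets correspond to the input assignments. Crossing wires can be replaced by planar subcircuits [17].

**Theorem 3.3.** *There are constants $q_0$ and $0<\kappa\le1$ with the following property. If $H$ has maximum degree at most $\Delta$ and $k=k(H,\epsilon)\ge3$, then there is a graph $G$ of maximum degree 3 such that $FRAC(G)$ is laid out on $H$ with load $q_0$ and*

$$\operatorname{gap}_t(FRAC(G))>1+\kappa\epsilon\qquad\text{for all }t\le\kappa\epsilon k.$$

*If $H$ is a forest, then $G$ is planar and has treewidth less than $2q_0$.*

*Proof.* Take $H_0$, $w$ and $m$ from Lemma 3.1.

*The graph.* For each $v\in V(H_0)$ we build a gadget with $\pm1$ inputs $\sigma_e$ for $e\ni v$, private inputs $\tau_{v,1},\dots,\tau_{v,M+1}$, and one further input $u$. Define $L_v$, $\mathcal B_v$ and $W_v$ as above, using the coefficients $m_{ve}$.

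The first part of the gadget computes all functions in $\mathcal B_v$ and does not involve $u$. Draw it without crossings in a disc, with wires for the $\sigma_e$ and for all outputs reaching the boundary. The second part lies outside the disc. It consists of a tree distributing $u$ and, for each $B\in\mathcal B_v$, an OR gate combining $B$ with the bit $[u=1]$.

For every $e\ni v$, reserve two *terminals* of degree at most 2, carrying $\sigma_e$ and $u$. Place the second next to the point where the wire for $\sigma_e$ leaves the disc. The gadget then stays planar if every pair of terminals is joined by an edge.

For $e=vv'$, connect corresponding terminals of the two gadgets by marked paths of length 2, and count the middle vertices as part of one of the gadgets. This defines $G$. Each gadget has at most a constant number $q_0$ of vertices, which gives the layout. If $H$ is a forest, $G$ is assembled from planar pieces along pairs of vertices on a common face, so it is planar. The layout on a forest also gives treewidth less than $2q_0$.

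*The point.* On exact stable sets, the value of a vertex in the gadget of $v$ depends either only on $(\sigma,\tau)$, or only on $u$ and one $B\in\mathcal B_v$. In both cases it has a unique expression

$$f(\sigma,\tau)+u\,g(\sigma,\tau)\qquad\text{with }g\in W_v.$$

Put $C=\Delta^2+1$ and $\delta=\epsilon/(4C(K+\Delta))$. Define the coordinate of $x$ at this vertex to be

$$\mathbb E[f]+\delta\,\frac{\mathbb E[gL_v]}{\mathbb E[L_v^2]},\tag{2}$$

where the expectations are over uniform inputs.

*Claim 1. If $U\subseteq V(H_0)$ and $|U|<k$, then $x$ agrees on the gadgets of $U$ with the mean of a random exact stable set of $G$.*

By Lemma 3.1 there is $y$ with $\|y\|_\infty\le4\delta/\epsilon$ and $\sum_{e\ni v}m_{ve}y_e=\delta$ for $v\in U$. For $v\in U$, let $\varphi_v$ be given by Lemma 3.2. For $v\notin U$, let $\varphi_v=\sum_{e\ni v}y_e\sigma_e$. Put

$$\psi_v=\varphi_v-\tfrac12\sum_{e\ni v}y_e\sigma_e .$$

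Then $\mathbb E[\psi_v]=0$, $\mathbb E[\psi_v\sigma_e]=y_e/2$ for $e\ni v$, and $\|\psi_v\|_\infty\le1/C$.

Color $H_0$ with $C$ colors so that vertices at distance 1 or 2 get different colors. Choose a color and a common value of $u$ uniformly at random. Then sample all other inputs with density

$$\prod_{v\text{ of the chosen color}}(1+Cu\psi_v)$$

relative to the uniform distribution. This is a probability density, since its factors are nonnegative, have mean 1, and depend on disjoint sets of inputs.

Fix $v$. Given the color and $u$, the marginal density on the remaining inputs of its gadget is:

- $1+Cu\psi_v$, if $v$ has the chosen color;
- $1+\frac12Cuy_e\sigma_e$, if the other end of some $e\ni v$ has it (there is at most one such $e$);
- $1$ otherwise.

Averaging over the color gives $1+u\varphi_v$. A vertex with value $f+ug$ therefore has mean $\mathbb E[f]+\mathbb E[g\varphi_v]$. For $v\in U$ this equals (2), proving Claim 1.

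Since $k\ge3$, Claim 1 applies to any two gadgets. Thus $x\in FRAC(G)$, and $x$ sums to 1 on every marked edge and triangle.

*Claim 2. There is a constant $K'\ge1$ such that $(1-\gamma)x\in STAB(G)$, with $0\le\gamma\le1$, implies $\delta\le K'\gamma$.*

For $B\in\mathcal B_v$, the product $uB$ is an affine function of the three bits $B$, $[u=1]$ and $B\vee[u=1]$. Since $L_v\in W_v$, there is an affine function $\ell_v$ of the coordinates of the gadget, with bounded coefficients, that equals $uL_v$ on exact stable sets. Evaluating it on the distribution of Claim 1 for $U=\{v\}$ gives $\ell_v(x)=\mathbb E[L_v\varphi_v]=\delta$.

Let $I$ be a random stable set with mean $(1-\gamma)x$. It misses each marked edge or triangle with probability exactly $\gamma$. For an edge $e$ of $H_0$, let $Y_e\in\{\pm1\}$ be the product of the signs that $I$ assigns to the two terminals for $e$ in the gadget of the head of $e$.

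With probability $1-O(\gamma)$, the set $I$ meets all marked edges and triangles in the gadget of $v$ and on its connecting paths. In that event $\sum_{e\ni v}m_{ve}Y_e=\ell_v(\mathbf 1_I)$. Both sides are always bounded, so

$$\sum_{e\ni v}m_{ve}\mathbb E[Y_e]=\ell_v((1-\gamma)x)+O(\gamma)=\delta+O(\gamma),$$

uniformly in $v$. Multiply by $w_v$ and sum over $v$. The left-hand sides cancel by Lemma 3.1, which proves Claim 2.

*The gap.* Let $az\le b$, with $a\in\mathbb Z_+^{V(G)}$, be valid for $STAB(G)$ and violated by $x$. By Claim 1, its support meets at least $k$ gadgets. As $G$ is 4-colorable, the support contains a stable set of size at least $k/4$, so $b\ge k/4$.

Put $\gamma=\delta/(2K')$. By Lemma 1.1 with $\beta=k/4$, for each $t\le\gamma k/8$ the $t$-th closure contains $\lambda x$, where

$$\lambda=(1+4/k)^{-t}\ge1-4t/k\ge1-\gamma/2.$$

By Claim 2, $(1-\gamma)x\notin STAB(G)$. The gap is therefore at least $(1-\gamma/2)/(1-\gamma)>1+\gamma/2$. The theorem follows with the constant $\kappa=\gamma/(8\epsilon)$. □

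## 4. Estimating the number of rounds from the layout

**Theorem 4.1.** *Let $H$ be a graph, $0<\epsilon\le1/3$ and $k=k(H,\epsilon)$. For every $q$,*

$$T(H,q,3\epsilon)\le2qk\,(6+\log(1/\epsilon)).$$

*Conversely, for every $\Delta$ there are $q_0$ and $\kappa>0$, depending only on $\Delta$, such that if $H$ has maximum degree at most $\Delta$ and $q\ge q_0$, then*

$$T(H,q,\kappa\epsilon)\ge\lfloor\kappa\epsilon k\rfloor.$$

*Proof.* The lower bound is Theorem 3.3 for $k\ge3$, and is trivial otherwise.

For the upper bound, let $P$ be laid out on $H$ with load $q$. Take $x\in P^{(t)}$ with $t=\lfloor2qk(6+\log(1/\epsilon))\rfloor$. Let $X$ be the random set in the definition of $k$, and let $R$ be the set of variables assigned to $H-X$.

Each component of $H-X$ carries a set $U$ of at most $qk$ variables, and $x_U\in(1+\epsilon)P_I$ by Lemma 2.2. No row involves two different components, so $x_R\in(1+\epsilon)P_I$. Since $\mathbb E[x_R]\ge(1-\epsilon)x$, convexity and monotonicity give

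$$\operatorname{gap}_t(P)\le\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon.\qquad\square$$

Call the procedure an *approximation scheme* on a class $\mathcal H$ if $\sup_{H\in\mathcal H}T(H,q,\epsilon)$ is finite for all $q$ and all $\epsilon>0$.

**Corollary 4.2.** *The procedure is an approximation scheme on a class $\mathcal H$ of bounded maximum degree if and only if $\sup_{H\in\mathcal H}k(H,\epsilon)$ is finite for every $\epsilon>0$.*

We next determine the rate on planar graphs of bounded degree.

**Corollary 4.3.** *Fix $\Delta\ge3$. As $t\to\infty$, the supremum of $\operatorname{gap}_t(FRAC(G))$ over planar graphs $G$ of maximum degree at most $\Delta$ is*

$$1+\Theta(1/\log t).$$

*Moreover, for all large $n$ there is an $n$-vertex planar graph of maximum degree 3 and bounded treewidth whose gap is still $1+\Omega(1/\log n)$ after $\Omega(n/\log n)$ rounds.*

*Proof.* Dvořák and Sereni [11] proved that $k(G,1/a)\le(\Delta-1)^{a+O(\sqrt a)}$ for planar $G$ of maximum degree at most $\Delta$ and positive integers $a$. By Theorem 4.1, $2^{O(1/\epsilon)}$ rounds give gap $1+\epsilon$. This is the upper bound.

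For the lower bound, let $H$ be the complete binary tree with $h$ levels, and put $\epsilon=1/(3h)$. Let $X$ contain each vertex with probability at most $\epsilon$. A uniformly random root-to-leaf path avoids $X$ with probability at least $2/3$. For some outcome of $X$, the component of the root therefore contains at least two thirds of the leaves. Hence $k(H,\epsilon)\ge2^h/3$.

For $h\ge4$, Theorem 3.3 gives a planar graph of maximum degree 3 and bounded treewidth with at most $q_02^h$ vertices. Its gap exceeds $1+\kappa/(3h)$ for all $t\le\kappa2^h/(9h)$. Both lower bounds follow, after adding isolated vertices if necessary. □

**Remark 4.4.** A constant level of the Sherali-Adams hierarchy is exact on the graphs just constructed [3]. Weights are also essential for the slow rate. Deleting at most $\epsilon n$ vertices from an $n$-vertex planar graph can leave components of size $O(1/\epsilon^2)$ [14], and the stability number is at least $n/4$. By Lemma 2.2, $O(\epsilon^{-2}\log(2/\epsilon))$ rounds therefore approximate the unweighted optimum within a factor $1+5\epsilon$.

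## 5. Removing the degree bound on minor-closed classes

For unbounded degree, $k(H,\epsilon)$ is unbounded even on stars. We replace the size of a component by its depth.

A graph has *tree-depth* at most $D$ if there is a rooted forest on its vertex set, with at most $D$ levels, such that every edge joins a vertex to one of its ancestors. Helly's theorem shows that in this case inequalities of bounded support describe the integral hull.

**Lemma 5.1.** *Let $P$ be laid out with load $q$ on a graph of tree-depth at most $D$, and put $d=qD$. If $x_U\in P_I$ for all $U$ with $|U|\le2^{d^2}$, then $x\in P_I$.*

*Proof.* Replace each vertex of the forest by a path through its variables. This gives a forest on the variables with at most $d$ levels, in which the support of each row lies on a root-to-leaf path. Add an artificial root at depth 0.

For a node $v$ at depth $j$, let $A_v$ be the set of the $j$ variables on the path from the root to $v$, and let $D_v$ be the set of proper descendants of $v$. Let $\mu$ be a distribution on $\{0,1\}^{A_v}$. We say that $\mu$ *extends to* $U\subseteq D_v$ if some random integral point of $P$, supported on $A_v\cup U$, has law $\mu$ on $A_v$ and has the same mean as $x$ on $U$.

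Put $s_d=0$ and $s_j=1+2^js_{j+1}$, so that $s_0\le2^{d^2}$. We prove by downward induction on $j$ that if $\mu$ extends to every $U\subseteq D_v$ with $|U|\le s_j$, then it extends to $D_v$. This is clear for leaves, and the case $j=0$ is the lemma.

Let $v'$ be a child of $v$. The distributions on $\{0,1\}^{A_{v'}}$ with marginal $\mu$ and with mean $x_{v'}$ at $v'$ lie in an affine space of dimension $2^j-1$. For each $U\subseteq D_{v'}$ with $|U|\le s_{j+1}$, those that extend to $U$ form a convex set.

Any $2^j$ of these convex sets have a common point, because $\mu$ extends to the union of $\{v'\}$ and the corresponding sets $U$. By Helly's theorem they all have a common point. By induction, that distribution extends to $D_{v'}$. Thus $\mu$ extends to $\{v'\}\cup D_{v'}$.

Combine these extensions for the different children, making them independent given the values on $A_v$. No row involves the subtrees of two different children, so the resulting random point lies in $P$. □

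**Theorem 5.2.** *The procedure is an approximation scheme on every proper minor-closed class. For planar $H$ and $0<\epsilon\le1$,*

$$T(H,q,\epsilon)\le2^{O(q^2\epsilon^{-6}\log^2(2/\epsilon))}.$$

*Proof.* For every proper minor-closed class and every $\epsilon>0$ there is $D$ with the following property [9, 11]. Each graph $H$ of the class has a random vertex set $X$ such that $\Pr[v\in X]\le\epsilon$ for all $v$ and $H-X$ has tree-depth at most $D$. For planar graphs one can take $D=O(\epsilon^{-3}\log(2/\epsilon))$ [11].

Assume $\epsilon\le1/3$, and let $P$ be laid out on $H$ with load $q$. Put $s=2^{(qD)^2}$ and take $x\in P^{(t)}$ with $t=\lfloor2s(6+\log(1/\epsilon))\rfloor$. Let $R$ be the set of variables assigned to $H-X$.

By Lemma 2.2, the point $x_R/(1+\epsilon)$ satisfies the hypothesis of Lemma 5.1 for the restriction of $P$ to $R$. Hence $x_R\in(1+\epsilon)P_I$. Averaging over $X$ as in Theorem 4.1 gives gap at most $1+3\epsilon$. Rescaling $\epsilon$ completes the proof. □

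For stable sets in arbitrary planar graphs, the worst gap after $t$ rounds thus lies between $1+\Omega(1/\log t)$ and $1+O((\log t)^{-1/7})$. We have not determined the correct exponent.

The proof of Theorem 5.2 applies to any class in which such random deletions leave bounded tree-depth. For bounded degree, Corollary 4.2 shows that this condition is also necessary. Its necessity for unbounded degree remains open.
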